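# Bounds on Heterogeneity in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stage least squares (TSLS) with a Bartik instrument can weight heterogeneous effects negatively, and the overidentifying restrictions implied by homogeneity are often rejected. This paper asks what the underlying moments still reveal. Leaving the first stage unrestricted, we characterize exactly the distributions of linear treatment effects that are compatible with the covariance matrix of the outcome, the treatment, and the instruments. We also obtain sharp bounds on: (i) the total negative weight in TSLS; (ii) a positively weighted average effect; and (iii) the quantiles of the effects. The first two have closed forms and *tighten* as the overidentifying restrictions fail by more. The second collapses to the OLS coefficient when the $R^2$ of the treatment and the $R^2$ of the OLS residual on the instruments sum to one. Beyond that point, no distribution of effects can reconcile the data with valid instruments.

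## 1 Introduction

A Bartik instrument combines sector-level shocks using each location's sector shares. Its validity is usually attributed to the shares (Goldsmith-Pinkham et al., 2020) or to the shocks (Adão et al., 2019; Borusyak et al., 2022). Hahn, Kuersteiner, Santos, and Willigrod (2024), henceforth HKSW, show that both routes lead to a dilemma. Homogeneous effects imply overidentifying restrictions, which they reject in a leading application. Heterogeneous effects can produce negative TSLS weights when shares are correlated or shocks are negatively correlated.

In this paper, we ask how much room the data leave for heterogeneity. Can it explain any failure of the overidentifying restrictions? How negative can the weights be? Could every effect have the opposite sign to TSLS? These questions are linked, because heterogeneous responses to the instruments generate residual variance, and that variance is observed. Heterogeneity spent on explaining a rejection is not available for generating negative weights.

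Our first result characterizes all distributions of effects that fit a given covariance matrix. The set is nonempty if and only if the two squared canonical correlations between the endogenous variables and the instruments sum to at most one. Homogeneity requires the smaller correlation to vanish (Anderson and Rubin, 1949; Sargan, 1958). Heterogeneity thus replaces a rank restriction by a bound on the trace of Pillai (1955). The bound plays the role of Pearl's (1995) inequality for a continuous treatment, where validity is untestable without structural restrictions (Gunsilius, 2021).

We then turn to causal interpretation. Earlier work gives conditions for weights to be nonnegative (Mogstad et al., 2021; HKSW; Chow and Kasahara, 2026). We find the largest total negative weight that is possible when no such condition is imposed. We also find the smallest interval, computed from the covariance matrix, that is sure to contain a positively weighted average effect. Finally, the median effect is bounded if the first stage $R^2$ exceeds one half and unbounded if it is below one half. These results suit shift-share designs, where the treatment is often itself built from sector shares.

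Point identification in this model has required restrictions on the first stage. Examples are homogeneity (Heckman and Vytlacil, 1998), rank invariance (Masten and Torgovitsky, 2016), and linearity in continuously distributed instruments (Hoderlein et al., 2017; Masten, 2018). We impose none of them. Chesher and Rosen (2017) describe identified sets for general incomplete models through families of set inequalities, and Diegert et al. (2026) obtain bounds without monotonicity for discrete treatments. Closest in method is Lee (2026), who uses duality to bound features of random coefficients in dynamic panels. His closed-form bounds use regressions within each unit's time series, whereas we observe each unit once. Throughout, "sharp" means sharp given the covariance matrix; Remark 4.2 discusses the full distribution.

Section 2 introduces the model, and Section 3 characterizes the compatible distributions. Section 4 derives the bounds, Section 5 treats inference, and Section 6 gives a numerical illustration. Section 7 concludes. All proofs are in the Appendix.

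## 2 The Model

We drop unit subscripts and suppose that
$$Y=X\beta+W'\gamma_{\mathtt s}+\varepsilon, \tag{1}$$
where $X$ is scalar, $\beta$ is random, and the controls $W$ include a constant. A dot denotes the residual from a population regression on $W$.

**Assumption 2.1.** *(i) Equation (1) holds, $(Y,X,W)$ has finite second moments, and $(\beta,\varepsilon,W)$ is a function of a "type" $U$. (ii) The instruments $H\in\mathbb R^q$ satisfy $E[H|U]=0$ and $E[HH'|U]=I_q$.*

Let $V\equiv(\dot X,\dot Y)'$ and define
$$\Omega\equiv E[VV'],\qquad C\equiv E[VH'],\qquad B\equiv CC'.$$
We maintain that the instruments are relevant and fit no combination of $X$ and $Y$ perfectly.

**Assumption 2.2.** *$B_{11}>0$ and $\Omega-B$ is positive definite.*

The OLS coefficient is $\beta_{\rm OLS}\equiv\Omega_{12}/\Omega_{11}$, and its residual is $e\equiv\dot Y-\beta_{\rm OLS}\dot X$. The TSLS estimand using all of $H$ is $\beta_H\equiv B_{12}/B_{11}$. Let $R^2$ and $R_e^2$ be the coefficients of determination from regressing $\dot X$ and $e$ on $H$, and set
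$$\ell\equiv\frac{{\rm sd}(e)}{{\rm sd}(\dot X)},\qquad \delta\equiv\frac{\beta_H-\beta_{\rm OLS}}{\ell},\qquad J\equiv\min_b\frac{\|E[(Y-bX)H]\|^2}{{\rm Var}(e)}.$$
The overidentifying restrictions of the homogeneous model hold exactly when $J=0$. The sum of the squared canonical correlations is
$$\tau\equiv{\rm tr}(\Omega^{-1}B)=R^2+R_e^2=R^2(1+\delta^2)+J. \tag{2}$$

### 2.1 Conditioning on Shocks

Fix the shocks $\mathcal Z\in\mathbb R^p$, and let the shares $S\in\mathbb R^p$ be independent of $U$ given $W$. Assumption 2.1(ii) then holds for
$$H=\Gamma(W)(S-E[S|W]),\qquad \Gamma(W){\rm Var}(S|W)\Gamma(W)'=I_q. \tag{3}$$
If $E[S|W]$ is linear and ${\rm Var}(S|W)$ is constant, we may take $R^2$ and $R_e^2$ to be the usual partial $R^2$'s on the shares. Otherwise the standardization in (3) matters.

HKSW additionally impose the first stage
$$X=\mathcal Z'\Lambda S+W'\gamma_{\mathtt f}+\eta,\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_p), \tag{4}$$
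with $U=(W,\Lambda,\beta,\varepsilon,\eta)$. Our bounds do not require (4), but they remain sharp under it.

### 2.2 Identification Through Shocks

Let $U$ instead collect a randomly drawn unit's index and the shares, controls, and unobservables of all units. Assumption 2.1(ii) holds for $H=M'(\mathcal Z-E[\mathcal Z|U])$ whenever $M$ is a function of $U$ with $M'{\rm Var}(\mathcal Z|U)M=I_q$. Our bounds therefore also apply under this strategy, given the first two conditional moments of the shocks.

### 2.3 Compatible Models

Call a model *compatible* if it satisfies Assumption 2.1 and generates the given $(\Omega,C)$. Write
$$v(b)\equiv(1,b)',\qquad \pi\equiv E[XH|U],\qquad \sigma_U^2\equiv{\rm Var}(X|U).$$
The following proposition reduces compatibility to two conditions on $(\beta,\pi)$. Here $\preceq$ is the positive semidefinite order.

**Proposition 2.1.** *(i) In a compatible model, $\|\pi\|\le\sigma_U$ and $T\equiv E[v(\beta)v(\beta)'\sigma_U^2]\preceq\Omega$. Moreover,*
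$$E[v(\beta)\pi']=C,\qquad E[v(\beta)v(\beta)'\|\pi\|^2]\preceq\Omega. \tag{5}$$

*(ii) Every law of $(\beta,\pi)$ satisfying (5) arises in a compatible model with $\sigma_U=\|\pi\|$.*

*(iii) Suppose $H$ is given by (3) and no shock is zero. The model in (ii) can then be chosen to satisfy (4), with the given law of $(S,W)$ and with $S$ independent of $U$ given $W$. If the shares sum to one and the shocks have a common sign, every $\lambda_j$ can also be made positive.*

All our sharpness claims are proved through part (ii), so part (iii) extends them to the model of HKSW.

## 3 Which Effects Fit the Moments?

A constant effect $b$ is compatible when $E[(Y-bX)H]=0$. To decide whether a distribution $G$ of effects is compatible, we evaluate the same moments at complex coefficients. For ${\rm Im}\,z>0$, define
$$g(z)\equiv\frac{E[(\dot Y-z\dot X)H]}{(E|\dot Y-z\dot X|^2)^{1/2}},\qquad \varrho(z)\equiv\sum_{j=1}^q g_j(z)^2,\qquad k_G(z)\equiv\int\frac{b-z}{b-\bar z}\,dG(b).$$

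**Proposition 3.1.** *There is a compatible model with $\beta\sim G$ if and only if*
$$|k_G(z)-\varrho(z)|^2\le 1-2\|g(z)\|^2+|\varrho(z)|^2\qquad\text{whenever }{\rm Im}\,z>0. \tag{6}$$

Condition (6) places a bounded moment of $G$ in a known disc. It is indexed by one complex number, whatever the number of sectors. Our next result says when it can be satisfied.

**Corollary 3.1.** *The following are equivalent:*

*(a) A compatible model exists.*

*(b) $R^2+R_e^2\le1$.*

*(c) There is a compatible model in which $\beta$ is Cauchy with location $\beta_H$ and scale $\ell\sqrt J/R$ (a point mass if $J=0$).*

By (2), heterogeneity can explain a failure of the overidentifying restrictions exactly when
$$J\le1-R^2(1+\delta^2).$$
A larger $J$ refutes either the validity of the instruments or the linearity of (1). When the first stage fits well, the heterogeneous model therefore tolerates only small values of $J$.

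**Remark 3.1.** The law in (c) is the distribution of the just-identified estimand with instrument $\theta'H$, where $\theta\sim N(0,I_q)$. Without controls, $\theta'H$ in (3) is a demeaned Bartik instrument built from artificial Gaussian shocks. So if any distribution of effects fits the moments, the distribution of these Bartik estimands does. ∎

## 4 Causal Interpretation

We assume $\tau\le1$ throughout this section.

### 4.1 Negative Weights

Let $Z=\mathcal Z'S$ be the Bartik instrument. If $E[\dot Z|U]=0$, its TSLS estimand equals $E[\omega\beta]$, where
$$\omega\equiv E[X\dot Z|U]/E[X\dot Z].$$
In the model of Section 2.1 with (4), $\omega$ is proportional to $\mathcal Z'\Lambda{\rm Var}(S|W)\mathcal Z$, the weight studied by HKSW. Let $\rho\equiv{\rm Corr}(\dot X,\dot Z)$ and $\rho_e\equiv{\rm Corr}(e,\dot Z)$.

**Proposition 4.1.** *Suppose $\dot Z$ is a fixed linear combination of $H$ and $\rho\neq0$. Every compatible model satisfies*
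$$E[\max\{-\omega,0\}]\le\frac12\left(\sqrt{1+\frac{1-\tau+\rho_e^2}{\rho^2}}-1\right), \tag{7}$$
*and some compatible model attains equality.*

Any explanatory power that the shares have beyond the Bartik instrument raises $\tau$ and lowers the bound. This includes the explanatory power that causes an overidentification test to reject.

**Remark 4.1.** The condition on $\dot Z$ requires ${\rm Var}(Z|U)$ to be constant. A simpler bound holds without it. Suppose $E[\dot Z|U]=0$, and let $H$ contain only instruments with $E[\dot ZH|U]=0$. Bessel's inequality gives
$$E[X\dot Z|U]^2\le{\rm Var}(Z|U)(\sigma_U^2-\|\pi\|^2).$$
The Cauchy–Schwarz and Jensen inequalities then yield $E|\omega|\le\sqrt{1-R^2}/|\rho|$, where $R^2$ refers to these remaining instruments. ∎

### 4.2 Positively Weighted Averages

Small negative weights can still matter if they multiply large effects. We therefore bound a positively weighted average directly. Define
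$$\beta^*\equiv E[\sigma_U^2\beta]/E[\sigma_U^2],$$
which weights each type by the variance of its treatment. Under (4), the weight is $\mathcal Z'\Lambda{\rm Var}(S|W)\Lambda\mathcal Z\geq 0$. Set $s\equiv R\sqrt{1-R^2}$ and $\kappa\equiv R^2\delta$, and let
$$\beta_L\equiv\beta_{\rm OLS}-\frac{\ell(1-\tau)}{2(s+\kappa)},\qquad \beta_U\equiv\beta_{\rm OLS}+\frac{\ell(1-\tau)}{2(s-\kappa)}. \tag{8}$$

**Proposition 4.2.** *We have $s>|\kappa|$, and:*

*(i) The set of values of $\beta^*$ across compatible models is $[\beta_L,\beta_U]$.*

*(ii) For each $b<\beta_U$, some compatible model has $P(\beta>b)=1$. For each $b>\beta_L$, some compatible model has $P(\beta<b)=1$.*

Part (ii) shows that no other choice of positive weights gives a shorter interval. If a closed interval contains *some* positively weighted average effect in every compatible model, it must contain $[\beta_L,\beta_U]$. The proposition also settles sign reversal: a negative TSLS estimand is compatible with all effects being positive if and only if $\beta_U>0$.

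The interval always contains $\beta_{\rm OLS}$, but it need not contain the TSLS estimand. Holding $(R^2,\delta,\ell)$ fixed, its length falls linearly in $J$ and reaches zero at $\tau=1$.

**Remark 4.2.** The full distribution of the data can be more informative than its covariance matrix. When $J=0$, however, it need not be. Take two equally likely sectors, fully specialized locations, and no controls, so that $H=\pm1$.

By Proposition 2.1(i) and Jensen's inequality, every attainable $T$ satisfies $B\preceq T\preceq\Omega$. Choose $v(\beta)\pi\sim N(C,T-B)$, which defines $(\beta,\pi)$ because the first coordinate is almost surely nonzero. The construction in the proof of Proposition 2.1(ii) then gives $V|H\sim N(CH,\Omega-B)$ for every such $T$. Since $\beta^*=T_{12}/T_{11}$, the whole interval (8) is consistent with this single distribution of the data. ∎

### 4.3 Quantiles

We next consider the unweighted distribution of effects. Let $\underline F(b)$ be the infimum of $P(\beta\le b)$ over compatible models. By Proposition 4.2, it vanishes for $b<\beta_U$. For $w$ in the closed unit disc of $\mathbb R^2$, define
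$$\phi(w)\equiv\sqrt{R^2w_1^2+2\kappa w_1w_2+R_e^2w_2^2}-\sqrt{(1-\tau)(1-\|w\|^2)}.$$

**Proposition 4.3.** *Let $b>\beta_U$ and $t\equiv(b-\beta_{\rm OLS})/\ell$. Then*
$$\underline F(b)=\min\left\{\phi(w)^2:\ \|w\|\le1,\ -w_1w_2\ge t(1-w_1^2)\right\}. \tag{9}$$
*Moreover, $0<\underline F(b)\le R^2$, and $\underline F(b)\to R^2$ as $b\to\infty$.*

Replacing $Y$ by $-Y$ gives the corresponding bound on $P(\beta\ge b)$. Every quantile of order strictly between $1-R^2$ and $R^2$ is therefore bounded on both sides. In particular, the median effect is bounded if $R^2>1/2$ and unbounded if $R^2<1/2$.

## 5 Inference with Many Sectors

With many sectors, sample $R^2$'s are biased upward, so plug-in bounds are too narrow. However, the bounds are valid for any functions of the shares, and $\beta^*$ does not depend on which are used. Two functions suffice to reproduce $B$, namely the projections of $X$ and $Y$ on the shares. This suggests splitting the sample, as in Angrist and Krueger (1995).

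Consider i.i.d. data without controls. Use one subsample to construct $h:\mathbb R^p\to\mathbb R^2$, for instance ridge predictions of $X$ and $Y$. On the remaining $m$ observations, compute the sample covariance matrix of $(X,Y,h(S))$ and the plug-in estimates $\hat\psi_\pm(b)$ of
$$\psi_\pm(b)\equiv\tau-1+2(\pm s-\kappa)(b-\beta_{\rm OLS})/\ell.$$
Let $\hat\sigma_\pm(b)/\sqrt m$ be their delta method standard errors. Fix $\epsilon>0$, let $c_\alpha$ be the $1-\alpha/2$ standard normal quantile, and set
$$CS\equiv\left\{b:\sqrt m\,\hat\psi_\pm(b)\le c_\alpha\max\{\hat\sigma_\pm(b),\epsilon\}\text{ for both signs}\right\}.$$

In the next statement, $H$ is the standardized version of $h(S)$, and moments are computed holding $h$ fixed. The distribution of the data may change with $m$.

**Proposition 5.1.** *Let Assumption 2.1(i) hold with $W=1$ and $S$ independent of $U$. Suppose there is $c>0$ such that, with probability tending to one: ${\rm Var}(h(S))$ is nonsingular, Assumption 2.2 holds, $R^2\in[c,1-c]$, and $E[\|\Omega^{-1/2}V\|^5+\|H\|^5]\le1/c$. Then*
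$$\liminf_{m\to\infty}P(\beta^*\in CS)\ge1-\alpha.$$

The result places no restriction on $p$ and does not require $h$ to be consistent.

## 6 Numerical Illustration

Consider a hypothetical design with $\ell=1$, $\beta_{\rm OLS}=-0.5$, $\rho^2=0.5$, and $R^2=0.9$. Both the Bartik estimand and $\beta_H$ equal $-0.6$. The table evaluates (7) and (8).

| Instruments | $J$ | $\tau$ | Largest negative weight | $[\beta_L,\beta_U]$ |
|---|---|---|---|---|
| Bartik only | 0 | 0.505 | 0.207 | $[-1.050,\,-0.050]$ |
| All shares | 0 | 0.909 | 0.046 | $[-0.717,\,-0.383]$ |
| All shares | 0.040 | 0.949 | 0.027 | $[-0.621,\,-0.435]$ |
| All shares | 0.080 | 0.989 | 0.008 | $[-0.526,\,-0.486]$ |
| All shares | 0.091 | 1.000 | 0.002 | $\{-0.500\}$ |

Using all shares shortens the interval by two thirds even when $J=0$. At $J=0.08$, the negative weight is below one percent, yet $\beta^*$ cannot equal the TSLS estimand. No compatible model exists for $J>0.091$.

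## 7 Summary and Recommendations

Second moments restrict heterogeneous linear effects even when the first stage is arbitrary. Three recommendations follow.

- After rejecting the overidentifying restrictions, estimate $\tau$ before attributing the rejection to heterogeneous slopes. That explanation requires $\tau\le1$.
- When the conditions for positive weights fail, report the bound (7). Negative weights may be possible and yet necessarily small.
- Base claims about the sign or size of effects on the interval (8), accounting for overfitting when there are many sectors.

# Appendix

## A.1 Proofs for Section 2

Replacing $X$ by $X/{\rm sd}(\dot X)$ and $Y$ by $(Y-\beta_{\rm OLS}X)/{\rm sd}(e)$ preserves Assumption 2.1. It replaces $\beta$ by $(\beta-\beta_{\rm OLS})/\ell$ and gives
$$\Omega=I_2,\qquad B=\begin{pmatrix}R^2&\kappa\\ \kappa&R_e^2\end{pmatrix}. \tag{A.1}$$
In these coordinates, $J=\min_t(R_e^2-2t\kappa+t^2R^2)=R_e^2-R^2\delta^2$, which proves (2).

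*Proof of Proposition 2.1.* (i) By (1), $V-E[V|U]=v(\beta)(X-E[X|U])$. Hence
$$E[VH'|U]=v(\beta)\pi',\qquad {\rm Var}(V|U)=v(\beta)v(\beta)'\sigma_U^2.$$
The law of total variance gives $T\preceq\Omega$. Bessel's inequality, conditionally on $U$, gives $\|\pi\|\le\sigma_U$. Together these imply (5).

(ii) Take any $(H,W)$ with $E[H|W]=0$ and $E[HH'|W]=I_q$. Draw $(\beta,\pi)$ and
$$\xi\sim N\big(0,\ \Omega-E[v(\beta)v(\beta)'\|\pi\|^2]\big)$$
independently of each other and of $(H,W)$. Set $X=\pi'H+\xi_1$, $\varepsilon=\xi_2-\beta\xi_1$, $\gamma_{\mathtt s}=0$, and $U=(\beta,\pi,\xi,W)$. Then $(X,Y)'=v(\beta)\pi'H+\xi$ is orthogonal to $W$ and has moments $(\Omega,C)$. Also $E[XH|U]=\pi$ and ${\rm Var}(X|U)=\|\pi\|^2$.

(iii) Draw $(\beta,\pi,\xi)$ independently of $(S,W)$, and put $a=\Gamma(W)'\pi$. Equation (4) holds with $\gamma_{\mathtt f}=0$,
$$\lambda_j=(a_j+\mu)/\mathcal Z_j,\qquad \eta=\xi_1-a'E[S|W]-\mu,$$
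and $\mu=0$. If the shares sum to one, it holds for any $\mu$. Taking $|\mu|=1+\max_j|a_j|$, with the sign of the shocks, makes every $\lambda_j$ positive. ∎

## A.2 Proofs for Section 3

Write $v=v(b)$. Let $C_X,C_Y\in\mathbb R^q$ be the rows of $C$, and put $\gamma\equiv C_Y-zC_X$. Primes denote transposition without conjugation. With $k=k_G(z)$, expanding the square shows that (6) at $z$ is equivalent to
$$2\|\gamma\|^2-2{\rm Re}(\bar k\,\gamma'\gamma)\le(1-|k|^2)\,E|\dot Y-z\dot X|^2. \tag{A.2}$$

*Proof of Proposition 3.1.* Suppose first that $G$ is a point mass at $b_0$. By Proposition 2.1, it is compatible if and only if $C_Y=b_0C_X$; for sufficiency, take $\pi=C_X$. Here $k=\zeta^2$ with $\zeta=(b_0-z)/|b_0-z|$, so (A.2) reads $4\|{\rm Im}(\bar\zeta\gamma)\|^2\le0$. Since
$$\bar\zeta\gamma=\bar\zeta(C_Y-b_0C_X)+|b_0-z|C_X$$
and $\zeta$ is not real, this too is equivalent to $C_Y=b_0C_X$.

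Now suppose $G$ is not a point mass. In the Hilbert space $L^2((1+b^2)dG;\mathbb R^q)$, let $\Pi$ be the closed affine set of functions $\pi$ with $\int v\pi'dG=C$. Define
$$T(\pi)\equiv\int vv'\|\pi\|^2dG.$$
Replacing $\pi$ by $E[\pi|\beta]$ preserves (5), by Jensen's inequality. Hence $G$ is compatible if and only if $\Omega$ belongs to
$$\mathcal T\equiv\{M\text{ symmetric}:M\succeq T(\pi)\text{ for some }\pi\in\Pi\}.$$

*Step 1: a least squares problem.* For positive definite $A$, define
$$K_A\equiv\int\frac{vv'}{v'Av}\,dG,\qquad \pi_A\equiv\frac{C'K_A^{-1}v}{v'Av}.$$
The matrix $K_A$, familiar from Tyler (1987), is positive definite because $G$ is not a point mass. The function $\|v\|\|\pi_A\|$ is bounded and $\int v\pi_A'dG=C$, so $\pi_A\in\Pi$. Every $\pi\in\Pi$ satisfies
$$\int(v'Av)\,\pi_A'\pi\,dG={\rm tr}(K_A^{-1}B).$$
Thus $\pi-\pi_A$ is orthogonal to $\pi_A$ under the weight $v'Av$, and
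$$\min_{\pi\in\Pi}{\rm tr}(AT(\pi))={\rm tr}(K_A^{-1}B). \tag{A.3}$$

*Step 2: separation.* We claim that $\Omega\in\mathcal T$ if and only if
$${\rm tr}(K_A^{-1}B)\le{\rm tr}(A\Omega)\quad\text{for all positive definite }A. \tag{A.4}$$
Necessity follows from (A.3).

For sufficiency, note that $\pi\mapsto x'T(\pi)x$ is convex and continuous for each $x\in\mathbb R^2$. Hence $\mathcal T$ is convex. To see that it is closed, let $M_n\to M$ with $M_n\succeq T(\pi_n)$. The sequence $\pi_n$ is bounded, since its squared norm is ${\rm tr}\,T(\pi_n)$. A subsequence converges weakly to some $\pi\in\Pi$, and weak lower semicontinuity gives $T(\pi)\preceq M$.

If $\Omega\notin\mathcal T$, strict separation therefore gives a symmetric $A$ with
$${\rm tr}(A\Omega)<\inf_{M\in\mathcal T}{\rm tr}(AM).$$
Since $\mathcal T$ is closed under adding positive semidefinite matrices, $A\succeq0$. Adding a small multiple of $I_2$ to $A$ cannot lower the right side, so we may take $A$ positive definite. By (A.3), condition (A.4) then fails.

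*Step 3: complex coordinates.* Condition (A.4) is unchanged by rescaling $A$. Up to scale, the positive definite matrices are exactly
$$A=L'L,\qquad L=\begin{pmatrix}-{\rm Re}\,z&1\\-{\rm Im}\,z&0\end{pmatrix},\qquad {\rm Im}\,z>0.$$
For this choice, ${\rm tr}(A\Omega)=E|\dot Y-z\dot X|^2$. The entries of $Lv$ are the real and imaginary parts of $b-z$, and the rows of $LC$ are those of $\gamma$. The double angle formulas give
$$LK_AL'=\frac12\begin{pmatrix}1+{\rm Re}\,k&{\rm Im}\,k\\{\rm Im}\,k&1-{\rm Re}\,k\end{pmatrix}.$$
This matrix is positive definite, so $|k|<1$. Inverting it yields
$${\rm tr}(K_A^{-1}B)={\rm tr}\big((LK_AL')^{-1}LCC'L'\big)=\frac{2\|\gamma\|^2-2{\rm Re}(\bar k\,\gamma'\gamma)}{1-|k|^2}.$$
Hence (A.4) is equivalent to (A.2) holding for all $z$ with ${\rm Im}\,z>0$. ∎

*Proof of Corollary 3.1.* Clearly (c) implies (a), and Lemma A.1(i) below shows that (a) implies (b). Assume (b). If $J=0$, then $C_Y=\beta_HC_X$ and the point mass is compatible.

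If $J>0$, let $c\equiv\sqrt{\det B}/B_{11}=\ell\sqrt J/R$ and $\zeta\equiv\beta_H+ic$. Let $G$ be the Cauchy law in (c), and put $y={\rm Im}\,z$. The map $b\mapsto(b-z)/(b-\bar z)$ is bounded and analytic on the closed upper half plane. The Poisson formula therefore gives $k=(\zeta-z)/(\zeta-\bar z)$; see McCullagh (1996) for this way of parametrizing Cauchy laws. Since $\gamma'\gamma=B_{11}(\zeta-z)(\bar\zeta-z)$, we obtain
$$\bar k\,\gamma'\gamma=B_{11}|\zeta-z|^2,\qquad 1-|k|^2=\frac{4cy}{|\zeta-\bar z|^2}.$$
With $A=L'L$ as above, we also have
$${\rm tr}(AB)=\|\gamma\|^2=B_{11}(|\zeta-z|^2+2cy)=B_{11}(|\zeta-\bar z|^2-2cy).$$
Substitution reduces (A.2) to
$$2y\sqrt{\det B}\le{\rm tr}(A(\Omega-B)).$$
Because $\det A=y^2$, the arithmetic–geometric mean inequality bounds the right side below by $2y\sqrt{\det(\Omega-B)}$. Finally, $\det(\Omega-B)-\det B=(1-\tau)\det\Omega\ge0$. ∎

**Lemma A.1.** *Under (A.1), every compatible model satisfies:*

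*(i) $\tau\le1$.*

*(ii) $(E|\pi_1|)^2\le C_{11}^2+C_{21}^2+1-\tau$.*

*(iii) For each event $D$ determined by $U$, there is $w\in\mathbb R^2$ with $\|w\|\le1$ such that*
$$E[\sigma_U^21_{D^c}]=1-w_1^2,\qquad E[\beta\sigma_U^21_{D^c}]=-w_1w_2,\qquad \phi(w)\le\sqrt{P(D)}.$$

*Proof.* Work in the direct sum of the square integrable functions of $U$ and $\mathbb R^2$. Let $n_1,n_2$ be the columns of $(I_2-T)^{1/2}$. With the convention $0/0=0$, define
$$f_1=(\sigma_U,n_1),\qquad f_2=(\beta\sigma_U,n_2),\qquad u_j=(\pi_j/\sigma_U,0),\quad 1\le j\le q.$$
By Proposition 2.1(i), $f_1$ and $f_2$ are orthonormal, $\langle f_k,u_j\rangle=C_{kj}$, and $\sum_j\|u_j\|^2\le1$. The residuals $d_j\equiv u_j-C_{1j}f_1-C_{2j}f_2$ therefore satisfy
$$0\le\sum_j\|d_j\|^2\le1-\tau,$$
which proves (i). For (ii), Cauchy–Schwarz gives
$$(E|\pi_1|)^2\le E[\sigma_U^2]\,\|u_1\|^2\le C_{11}^2+C_{21}^2+\|d_1\|^2.$$

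For (iii), let $P_D$ be the orthogonal projection $(x,y)\mapsto(x1_D,y)$. The two expectations in the statement equal $\langle f_1-P_Df_1,f_k\rangle$ for $k=1,2$. If $P_Df_1=0$, take $w=0$. Otherwise set $h=P_Df_1/\|P_Df_1\|$ and $w_k=\langle f_k,h\rangle$. Then $\|w\|\le1$ and $P_Df_1=w_1h$, which gives both equalities.

Let $a_j=\langle u_j,h\rangle=\langle P_Du_j,h\rangle$. Then $\|a\|^2\le\sum_j\|P_Du_j\|^2\le P(D)$. Moreover,
$$a_j=(C'w)_j+\langle d_j,\ h-w_1f_1-w_2f_2\rangle,$$
so $\|a-C'w\|^2\le(1-\tau)(1-\|w\|^2)$. Since $\|C'w\|^2=w'Bw$, the triangle inequality gives $\phi(w)\le\|a\|$. ∎

## A.3 Proofs for Section 4

We use the coordinates (A.1) throughout. For $|w_1|<1$, write $t_w\equiv-w_1w_2/(1-w_1^2)$.

*Proof of Proposition 4.1.* After an orthogonal transformation of $H$, and a change of sign of $Z$ if needed, we may assume that $\dot Z$ is a positive multiple of $H_1$ and $\rho>0$. Then $(C_{11},C_{21})=(\rho,\rho_e)$ and $\omega=\pi_1/\rho$. Put $r\equiv(\rho^2+\rho_e^2+1-\tau)^{1/2}$. Since $E[\omega]=1$, inequality (7) is equivalent to $E|\pi_1|\le r$, which is Lemma A.1(ii).

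If $r=\rho$, the bound is zero and any compatible model attains it. Such a model exists by Corollary 3.1. If $r>\rho$, let
$$Q\equiv\frac1r\begin{pmatrix}\rho&\rho_e\\\rho_e&-\rho\end{pmatrix}.$$
The matrices $(I_2\pm Q)/2$ are positive semidefinite with positive upper left entries. Each is thus proportional to $\int vv'dG$ for a law $G$ with at most two support points. Each is therefore a sum of matrices $x_lx_l'$ with $x_{l1}\ne0$. Let $\epsilon_l=\pm1$ record which of the two matrices $x_l$ comes from, so that
$$\sum_l x_lx_l'=I_2,\qquad \sum_l\epsilon_lx_lx_l'=Q.$$
Define $a_l\in\mathbb R^q$ by $a_{l1}=\epsilon_lrx_{l1}$ and $a_{lj}=(C'x_l)_j$ for $j\ge2$. Then $\sum_lx_la_l'=C$ and
$$\sum_l\|a_l\|^2=r^2+\tau-\rho^2-\rho_e^2=1.$$
Lemma A.2 gives a compatible model with $E|\pi_1|=\sum_l|x_{l1}a_{l1}|=r$. ∎

*Proof of Proposition 4.2.* We have $\kappa^2\le R^2R_e^2\le s^2$. Equality throughout would give $\det B=0$ and ${\rm tr}\,B=1$, making $I_2-B$ singular. Hence $s>|\kappa|$.

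Replacing $Y$ by $-Y$ changes the signs of $\beta$ and $\kappa$, so it suffices to treat $\beta_U$. Direct expansion gives
$$w'Bw-(1-\tau)(1-\|w\|^2)=\big(Rw_1+\sqrt{1-R^2}\,w_2\big)^2+2(s-\kappa)\big\{-w_1w_2-\beta_U(1-w_1^2)\big\}. \tag{A.5}$$
The left side has the sign of $\phi(w)$. Since $\phi(\pm1,0)=R>0$, it follows that
$$\phi(w)\le0\quad\Longrightarrow\quad |w_1|<1\ \text{ and }\ t_w\le\beta_U. \tag{A.6}$$
Lemma A.1(iii) with $D=\emptyset$ now yields $\beta^*=t_w\le\beta_U$.

For attainment, consider $w=\theta(\sqrt{1-R^2},-R)'$. At $\theta=0$ we have $\phi(w)\le0$. At $\theta=1$,
$$w'Bw=s^2-2\kappa s+R^2R_e^2\ge(s-\kappa)^2>0,$$
so $\phi(w)>0$. Hence $\phi(w)=0$ for some $\theta\in[0,1)$. The square on the right of (A.5) vanishes at this $w$, so $t_w=\beta_U$. For any $b<\beta_U$, Lemma A.3 then gives a compatible model with $P(\beta>b)=1$ and $\beta^*=\beta_U$.

Finally, mixtures of the laws of $(\beta,\pi)$ attaining the two endpoints satisfy (5). Along these mixtures, $\beta^*=E[\beta\|\pi\|^2]/E\|\pi\|^2$ varies continuously, so every intermediate value is attained. ∎

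*Proof of Proposition 4.3.* Here $b=t>\beta_U\ge0$. Let $\mathcal W_t$ be the compact constraint set in (9). By (A.6), $\phi>0$ on $\mathcal W_t$, so the minimum is positive.

Apply Lemma A.1(iii) with $D=\{\beta\le t\}$. Since $\beta>t$ on $D^c$, the resulting $w$ lies in $\mathcal W_t$, and $P(\beta\le t)\ge\phi(w)^2$. This proves that $\underline F(t)$ is at least the minimum in (9).

Conversely, Lemma A.3 gives $\underline F(t)\le\phi(w)^2$ whenever both constraints in (9) are strict. Such points are dense in $\mathcal W_t$. Indeed, up to the symmetry $w\mapsto-w$, the set is
$$\frac{t}{\sqrt{1+t^2}}\le w_1\le1,\qquad -\sqrt{1-w_1^2}\le w_2\le-\frac{t(1-w_1^2)}{w_1},$$
and the two continuous limits on $w_2$ coincide only at the endpoints of the range of $w_1$. Continuity of $\phi$ proves (9).

The points $(\pm1,0)$ always belong to $\mathcal W_t$, so $\underline F(t)\le R^2$. On $\mathcal W_t$ we have $1-w_1^2\le1/(2t)$. The set thus shrinks to these two points as $t\to\infty$, and $\underline F(t)\to R^2$. ∎

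**Lemma A.2.** *Suppose finitely many pairs $(x_l,a_l)\in\mathbb R^2\times\mathbb R^q$ satisfy*
$$\sum_lx_lx_l'=I_2,\qquad\sum_lx_la_l'=C,\qquad\sum_l\|a_l\|^2\le1,$$
*with $x_{l1}\ne0$ whenever $a_l\neq0$. Let*
$$(\beta,\pi)=\big(x_{l2}/x_{l1},\ x_{l1}a_l/\|a_l\|^2\big)\quad\text{with probability }\|a_l\|^2.$$
*With the remaining probability, let $\pi=0$ and let $\beta$ be any constant. This law arises in a compatible model with $T=\sum_{l:a_l\ne0}x_lx_l'$.*

*Proof.* Substitution gives $E[v(\beta)\pi']=C$ and $E[v(\beta)v(\beta)'\|\pi\|^2]=\sum_{l:a_l\ne0}x_lx_l'\preceq I_2$. Apply Proposition 2.1(ii). ∎

**Lemma A.3.** *Let $\|w\|<1$, with either $w_1\ne0$ or $w=0$, and let $t<t_w$. There is a compatible model with $P(\beta\le t)\le\max\{\phi(w),0\}^2$. If $\phi(w)\le0$, the model can be chosen to have $\beta^*=t_w$ as well.*

*Proof.* The matrix $M\equiv I_2-ww'$ is positive definite. Hence $M/M_{11}=\int vv'dG$ for any law $G$ with mean $t_w$ and variance $\varsigma^2\equiv\det M/M_{11}^2>0$. One such law is supported on
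$$b_1\in(t,t_w),\qquad b_2=t_w+\frac{\varsigma^2}{t_w-b_1}.$$
Choose $b_1$ so that neither point equals $B_{12}/B_{11}$. Then $M=x_1x_1'+x_2x_2'$, where $x_l$ is a nonzero multiple of $v(b_l)$.

Set $x_0=w$. The $2\times3$ matrix $[x_0,x_1,x_2]$ has orthonormal rows. Complete it to an orthogonal matrix with third row $(\nu_0,\nu_1,\nu_2)$, where $\nu_0=\sqrt{1-\|w\|^2}$. Define
$$d=\begin{cases}-C'w/\nu_0&\text{if }\phi(w)\le0,\\-\sqrt{1-\tau}\,C'w/\|C'w\|&\text{otherwise,}\end{cases}\qquad a_l=C'x_l+\nu_ld.$$
Then $\|d\|^2\le1-\tau$ and $\|a_0\|=\max\{\phi(w),0\}$. Orthogonality gives
$$\sum_lx_la_l'=C,\qquad \sum_l\|a_l\|^2=\tau+\|d\|^2\le1.$$
Apply Lemma A.2, assigning the effect $b_1$ to the remaining probability. Only type $l=0$ can have $\beta\le t$, which proves the first claim.

If $\phi(w)\le0$, then $a_0=0$. If also $a_1=0$, we would have $C=x_2a_2'$ and hence $b_2=B_{12}/B_{11}$, which was excluded. Likewise $a_2\ne0$. Therefore $T=M$ and $\beta^*=M_{12}/M_{11}=t_w$. ∎

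## A.4 Proofs for Section 5

*Proof of Proposition 5.1.* Condition on the first subsample. It suffices to prove the claim along any deterministic sequence of distributions and functions $h$ satisfying the stated conditions. Assumption 2.1 holds for $H$, so Proposition 4.2 gives $\psi_\pm(\beta^*)\le0$.

The statistics are invariant to standardizing $h(S)$ and to the change of coordinates (A.1), with $b$ transformed accordingly. In these coordinates, $T_{11}\geq R^2$, and so $|\beta^*|=|T_{12}|/T_{11}\le1/c$. Thus $\beta^*$ and the covariance matrix of $(V,H)$ lie in a compact set. Near this set $\psi_\pm$ is continuously differentiable, because $R^2\in[c,1-c]$.

Any subsequence has a further subsequence along which $\beta^*$ and all moments of $(V,H)$ up to order four converge. The fifth moment bound gives Lyapunov's condition for the sample second moments and a law of large numbers for the sample fourth moments. By the delta method,
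$$\sqrt m\{\hat\psi_\pm(\beta^*)-\psi_\pm(\beta^*)\}\overset{d}{\to}N(0,\sigma_\pm^2),\qquad \hat\sigma_\pm(\beta^*)\overset{p}{\to}\sigma_\pm,$$
for some $\sigma_\pm\ge0$. Each inequality defining $CS$ therefore fails at $\beta^*$ with asymptotic probability at most $\alpha/2$. The floor $\epsilon$ covers the case $\sigma_\pm=0$. A union bound completes the proof. ∎

## References

Adão, R., M. Kolesár, and E. Morales (2019). Shift-share designs: Theory and inference. *Quarterly Journal of Economics*.

Anderson, T. W., and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*.

Angrist, J., and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*.

Borusyak, K., P. Hull, and X. Jaravel (2022). Quasi-experimental shift-share research designs. *Review of Economic Studies*.

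Chesher, A., and A. Rosen (2017). Generalized instrumental variable models. *Econometrica*.

Chow, C. P., and H. Kasahara (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.

Diegert, P., M. Masten, and A. Poirier (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Goldsmith-Pinkham, P., I. Sorkin, and H. Swift (2020). Bartik instruments: What, when, why, and how. *American Economic Review*.

Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*.

Hahn, J., G. Kuersteiner, A. Santos, and W. Willigrod (2024). Overidentification in shift-share designs. arXiv:2404.17049.

Heckman, J., and E. Vytlacil (1998). Instrumental variables methods for the correlated random coefficient model. *Journal of Human Resources*.

Hoderlein, S., H. Holzmann, and A. Meister (2017). The triangular model with random coefficients. *Journal of Econometrics*.

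Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*.

Masten, M., and A. Torgovitsky (2016). Identification of instrumental variable correlated random coefficients models. *Review of Economics and Statistics*.

McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Annals of Statistics*.

Mogstad, M., A. Torgovitsky, and C. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review*.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Uncertainty in Artificial Intelligence*.

Pillai, K. C. S. (1955). Some new test criteria in multivariate analysis. *Annals of Mathematical Statistics*.

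Sargan, J. D. (1958). The estimation of economic relationships using instrumental variables. *Econometrica*.

Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*.
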